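# A short energy proof of the gradient sampling complexity bound for Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis, Drusvyatskiy, Lee, Padmanabhan, and Ye showed that a standard first-order oracle suffices to find a $(\delta,\epsilon)$-stationary point of any Lipschitz function that is bounded below, with high probability, in $\widetilde O(\delta^{-1}\epsilon^{-3})$ queries. We give a short, self-contained proof of this theorem, including its explicit constants. The proof follows a frictionless heavy ball whose velocity is set to zero whenever it exceeds a speed limit. One energy inequality shows that these resets are rare, and a long run without a reset certifies stationarity. No minimal-norm subproblem, descent test, projection, or regret bound is needed.

## 1 Introduction

First-order methods for a Lipschitz function $f\colon\mathbb R^d\to\mathbb R$ build their steps from elements of the Clarke subdifferential
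$$\partial f(x)=\operatorname{conv}\Big\{\lim_{i\to\infty}\nabla f(x_i): x_i\to x,\ f\text{ is differentiable at each }x_i\Big\}.$$
Without further structure, no finite number of queries guarantees a point at which this set contains a short vector [15]. One can, however, find a point that is $(\delta,\epsilon)$-stationary in the sense of Goldstein [5]: some convex combination of subgradients taken within distance $\delta$ has norm at most $\epsilon$.

Zhang et al. [15] gave the first dimension-free bound for this task, using an oracle tied to directional derivatives. Davis et al. [4] obtained it from values and ordinary gradients alone; see also [14]. Their main result [4, Theorem 2.6] is a randomized algorithm that, for $L$-Lipschitz $f$ and $\Delta=f(x_0)-\inf f$, returns a $(\delta,\epsilon)$-stationary point with probability at least $1-\gamma$ within
$$\left\lceil\frac{4\Delta}{\delta\epsilon}\right\rceil\cdot\left\lceil\frac{64L^2}{\epsilon^2}\right\rceil\cdot\left\lceil2\log\frac{4\Delta}{\gamma\delta\epsilon}\right\rceil\tag{1.1}$$
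evaluations of $f$ and $\nabla f$. Kornowski [8] recently showed that the order $\Delta L^2/(\delta\epsilon^3)$ is optimal for zero-respecting first-order methods.

The proofs we know follow one of two routes. The first [4, 14, 15] nests a search for a short Goldstein subgradient inside a descent loop. It must control a perturbed normalized direction, solve a recursion for the stopped inner iteration, and combine tail bounds across the outer steps. Padmanabhan, Song, and Zhang [12] recently recast the inner iteration as a Frank–Wolfe method, keeping this architecture.

The second route is the online-to-nonconvex conversion of Cutkosky, Mehta, and Orabona [3], with recent variants by Buzaglo and Kornowski [2] and by Li, Tsuchiya, and Yamanishi [10]. These works cover more general problems. Specialized to the present setting, they give the simplest earlier proof we know. One bounds the regret of projected online gradient descent, chooses a comparator in hindsight for each block of steps, and sums over blocks to bound the expected norm of an averaged gradient. Nondifferentiability is handled by passing to a smoothed objective and back. This leaves a natural question.

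> *Can the bound be read off from a single potential function, with no auxiliary optimization or learning problem?*

We show that it can. Theorem 2.4 gives the bound
$$\left\lceil\frac{4\Delta}{\delta\epsilon}\right\rceil\cdot\left\lceil\frac{20L^2}{\epsilon^2}\right\rceil\cdot\left\lceil2\log\frac1\gamma\right\rceil\tag{1.2}$$
under the same hypotheses and without function values, and (1.1) follows. The algorithm attaining the bound differs from that of [4], and their separate low-dimensional result is not treated here. Our contribution is the proof: the order of (1.2) can also be obtained from [3] by repetition.

The idea is to release a ball from rest and let it roll without friction. Its velocity is then a negative multiple of the sum of the gradients it has met. If the ball stays slow for a long time, those gradients were collected near the starting point and have a small average, which is exactly Goldstein stationarity. If the ball becomes fast, we stop it. Each stop removes a fixed amount of energy, so there cannot be many.

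Several ingredients come from earlier work. Sampling a gradient on a segment is due to [15], and perturbing the sample to [4, 14]. Lemma 2.1, which we prove in full, is the form of these ideas used in [3]. Our iteration is closest to that of [3], which clips the velocity and restarts periodically; periodic momentum restarts also appear in [6] for weakly convex problems. The heavy ball method is Polyak's [13]. Its energy is a classical Lyapunov function, used for nonsmooth asymptotics in [9]. For smooth problems, discarding a large velocity to lower the energy appears in [7], and restarted heavy ball methods are analyzed in [11]. That bounded iterates force a small average gradient is the basic observation of [1]. What we add is the use of a speed-triggered reset in place of clipping. The velocity then remains an exact sum of gradients, so one vector serves as both the certificate and the measure of progress.

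**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_r(x)$ for the open ball of radius $r$ about $x$, and $\log$ for the natural logarithm. We fix $L,\delta,\epsilon>0$ and an $L$-Lipschitz function $f\colon\mathbb R^d\to\mathbb R$ that is bounded below. By Rademacher's theorem, $f$ is differentiable Lebesgue almost everywhere. At each point $y$ of differentiability, $\nabla f(y)\in\partial f(y)$ and $\|\nabla f(y)\|\le L$. The oracle need only answer at such points.

## 2 Interpolated Heavy Ball with Resets

This section contains the algorithm and its entire analysis. We start with the target.

**Definition 1** (Goldstein [5]). Set $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B_\delta(x)}\partial f(y)$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$.

Consider a step $(x,v)\mapsto(x+v,\,v-\eta g)$ in position and velocity. The kinetic energy $\|v\|^2/(2\eta)$ changes according to
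$$\frac{\|v-\eta g\|^2}{2\eta}=\frac{\|v\|^2}{2\eta}-\langle g,v\rangle+\frac\eta2\|g\|^2.\tag{2.1}$$
If $f$ were smooth and $g$ were its gradient at a uniformly random point of $[x,x+v]$, the mean of $\langle g,v\rangle$ would be $f(x+v)-f(x)$. The middle term of (2.1) would then cancel the change in $f$. A small random shift gives nearly the same cancellation for every Lipschitz function.

**Lemma 2.1.** *Fix $x,v\in\mathbb R^d$ and $r>0$. Let $y=x+tv+z$, where $t\in[0,1]$ and $z\in\mathbb B_r(0)$ are independent and uniform. Then $f$ is almost surely differentiable at $y$, and*
$$f(x+v)\le f(x)+\mathbb E\langle\nabla f(y),v\rangle+2Lr.\tag{2.2}$$

*Proof.* Given $t$, the point $y$ is uniform on a ball, so the first claim follows from Rademacher's theorem. By Fubini's theorem, for almost every $z$, the gradient exists at $x+tv+z$ for almost every $t$. For such $z$, the fundamental theorem of calculus for the Lipschitz function $t\mapsto f(x+tv+z)$ gives
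$$\int_0^1\langle\nabla f(x+tv+z),v\rangle\,dt=f(x+v+z)-f(x+z)\ge f(x+v)-f(x)-2Lr.$$
Now average over $z$. $\square$

Let $\Delta>0$ satisfy $\Delta\ge f(x_0)-\inf f$, and set
$$K=\left\lceil\frac{4\Delta}{\delta\epsilon}\right\rceil,\qquad n=\left\lceil\frac{20L^2}{\epsilon^2}\right\rceil,\qquad\eta=\frac{\delta}{n^2\epsilon},\qquad r=\frac{\eta L}{4}.$$
Since $n\ge\sqrt n\ge L/\epsilon$, we have $r<\delta/n$.

> **Algorithm 1** $\mathrm{Roll}(x_0)$
>
> Set $v_0=0$. For $k=0,\dots,Kn-1$:
>
> 1. Draw fresh independent uniform $t_k\in[0,1]$ and $z_k\in\mathbb B_r(0)$.
> 2. Query $g_k=\nabla f(y_k)$ at $y_k=x_k+t_kv_k+z_k$.
> 3. Set $x_{k+1}=x_k+v_k$ and $v_{k+1}=v_k-\eta g_k$.
> 4. If $\|v_{k+1}\|>\delta/n$, *reset* $v_{k+1}$ to $0$.
>
> Return the first $x_j$, with $j\le(K-1)n$, such that $v_j=0$ and steps $j,\dots,j+n-1$ contain no reset. If there is none, report failure.

By Lemma 2.1, every query is almost surely at a point of differentiability. We first check that the algorithm never gives a wrong answer.

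**Lemma 2.2.** *Any point $x_j$ returned by Algorithm 1 is $(\delta,\epsilon)$-stationary.*

*Proof.* We have $v_j=0$, and $\|v_k\|\le\delta/n$ for all $k$. Hence $y_j,\dots,y_{j+n-1}$ lie within distance $(n-1)\delta/n+r<\delta$ of $x_j$, and the average $\bar g$ of $g_j,\dots,g_{j+n-1}$ belongs to $\partial_\delta f(x_j)$. As no reset occurred, $v_{j+n}=-\eta n\bar g$. Therefore $\|\bar g\|\le\delta/(\eta n^2)=\epsilon$. $\square$

It remains to count the resets.

**Theorem 2.3.** *Algorithm 1 fails with probability at most $3/5$.*

*Proof.* Define the energy
$$H_k=f(x_k)-\inf f+\frac{\|v_k\|^2}{2\eta},$$
so that $H_k\ge0$ and $H_0\le\Delta$. Add (2.2) to the expectation of (2.1), conditionally on $(x_k,v_k)$. The inner products cancel, so line 3 raises the energy by at most $\eta L^2/2+2Lr=\eta L^2$ in expectation. Each reset in line 4 lowers it by at least $(\delta/n)^2/(2\eta)=\delta\epsilon/2$. Summing over the $Kn$ steps, we find that the number $R$ of resets satisfies
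$$\frac{\delta\epsilon}{2}\,\mathbb ER\;\le\;\Delta+Kn\eta L^2\;\le\;\frac{K\delta\epsilon}{4}+\frac{K\delta\epsilon}{20}.$$
Thus $\mathbb ER\le3K/5$.

If the algorithm fails, the first reset comes within $n$ steps, the second within $n$ further steps, and so on, giving $R\ge K$. By Markov's inequality, this has probability at most $3/5$. $\square$

Independent repetition now yields the main result.

**Theorem 2.4.** *Let $f\colon\mathbb R^d\to\mathbb R$ be $L$-Lipschitz, let $\Delta>0$ satisfy $\Delta\ge f(x_0)-\inf f$, and let $\gamma\in(0,1)$. Run $\mathrm{Roll}(x_0)$ independently up to $\lceil2\log(1/\gamma)\rceil$ times, stopping when a point is returned. With probability at least $1-\gamma$, this produces a point $x$ and a vector $\bar g\in\partial_\delta f(x)$ with $\|\bar g\|\le\epsilon$. The procedure uses no function values and at most*
$$\left\lceil\frac{4\Delta}{\delta\epsilon}\right\rceil\cdot\left\lceil\frac{20L^2}{\epsilon^2}\right\rceil\cdot\left\lceil2\log\frac1\gamma\right\rceil\quad\textit{gradient evaluations.}$$

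*Proof.* Each run makes $Kn$ queries. Since $3/5<e^{-1/2}$, Theorem 2.3 shows that all runs fail with probability at most $\gamma$. Otherwise, Lemma 2.2 and its proof supply $x$ and $\bar g$. $\square$

To recover (1.1) exactly, take $\Delta=f(x_0)-\inf f$. If $4\Delta\ge\delta\epsilon$, each factor above is at most the corresponding factor of (1.1).

If $4\Delta<\delta\epsilon$, no query is needed, because $x_0$ is already $(\delta,\epsilon)$-stationary. Indeed, if it were not, convex separation would give a unit vector $u$ with $\langle g,u\rangle\ge\epsilon$ for all $g\in\partial_\delta f(x_0)$. Lemma 2.1 with $v=-\delta u/2$ and $r\downarrow0$ would then give $f(x_0+v)\le f(x_0)-\delta\epsilon/2<\inf f$, which is impossible.

The guarantee of [4] therefore holds for all values of the parameters. As in [4], the gap $\Delta$ is used only to set the length of the run. If no bound on it is known, one can apply the procedure of Theorem 2.4 with $K=1,2,4,\dots$ in turn. Lemma 2.2 holds for every $K$, and Theorem 2.3 holds once $K\ge4\Delta/(\delta\epsilon)$, so the query bound grows by a factor of at most four.

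## References

[1] A. N. Angelopoulos, M. I. Jordan, and R. J. Tibshirani. Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330, 2025.

[2] G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

[3] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023. arXiv:2302.03775.

[4] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022. arXiv:2112.06969. Theorem 2.6 of the arXiv version is Theorem 4 of the accompanying talk.

[5] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13:14–22, 1977.

[6] F. Ji and X.-T. Yuan. Derandomized online-to-non-convex conversion for stochastic weakly convex optimization. 2026.

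[7] C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.

[8] G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

[9] T. Le. Nonsmooth nonconvex stochastic heavy ball. arXiv:2304.13328, 2023.

[10] M. Li, T. Tsuchiya, and K. Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.

[11] N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073, 2023.

[12] S. Padmanabhan, Z. Song, and Z. Zhang. A parameter-free anytime algorithm for Goldstein stationarity. arXiv:2612.10233, 2026.

[13] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

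[14] L. Tian, K. Zhou, and A. M.-C. So. On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. *ICML*, 2022.

[15] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020. arXiv:2002.04130.
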